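\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathop{\mathbf{E}}}

\title{Mutual Information in Markov Random Fields,\\ by Resampling One Node}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Markov random field, a node can be independent of one of its neighbors.
Hamilton, Koehler and Moitra \cite{HKM} proved that such cancellation has limits.
In a non-degenerate model with $r$-order interactions, a node shares a constant
amount of information with some set of at most $r-1$ neighbors, even after
conditioning on any set that misses part of its neighborhood. They deduced that a
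greedy algorithm learns bounded degree models from $O(\log n)$ samples in time
$O(n^r\log n)$.

We give a one-page proof of their lower bound, with a better constant. We resample
one node given the conditioning set, and estimate in two ways the symmetrized
Kullback--Leibler divergence between the old and new distributions. We also give a
short derivation of the learning theorem. The only outside facts we use are
textbook properties of mutual information and the inequalities of Pinsker and
Hoeffding.
\end{abstract}

\section{Introduction}

\subsection{Background}

A \emph{Markov random field} describes random variables $X_1,\dots,X_n$ through
local interactions. Its log-probability is a sum of \emph{clique potentials}, each
involving at most $r$ variables, and two nodes are adjacent in the underlying graph
$G$ if some potential involves both. \emph{Structure learning} asks for $G$, given
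independent samples. For trees, Chow and Liu \cite{ChowLiu} solved this problem
using pairwise mutual information. On graphs with cycles, the direct influence of
a neighbor can be cancelled along other paths. Bresler \cite{Bresler} showed that
in an Ising model this cannot happen to all the neighbors of a node at once, and he
built a greedy algorithm on this fact. Hamilton, Koehler and Moitra \cite{HKM}
extended it to all finite alphabets and all $r$:

\begin{quote}
If a set $S\not\ni u$ misses a neighbor of $u$, then $I(X_u;X_I\mid X_S)$ is bounded
away from zero for some set $I$ of at most $r-1$ of the missing neighbors.
\end{quote}

Their proof, the only one we know of in this generality, has several stages. It
sets up a guessing game, constructs a betting strategy, and symmetrizes the payoff.
It bounds the payoff by a variance, and bounds the variance using an inductive
non-cancellation lemma for tensors. This settles $S=\emptyset$. For general $S$,
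a further argument follows the hyperedges as they merge under conditioning, and
finds a value of $X_S$ for which one of them survives.

There are also approaches to learning that do not use mutual information. They are
based on multiplicative weights \cite{KM}, logistic regression \cite{WSD} or
interaction screening \cite{VML}, and the last covers all finite alphabets and all
$r$. These methods need fewer samples than the greedy algorithm. Their proofs
combine an identifiability estimate with a regret bound or the analysis of a convex
program.

\subsection{Our Techniques}

Let $p$ be the law of $X$. Let $q$ be the law we get by erasing $X_u$ and drawing it
afresh, given only $X_S$. The whole proof concerns the single number
\[
J=\sum_x \bigl(p(x)-q(x)\bigr)\log\frac{p(x)}{q(x)}.
\]
The function $\log(p/q)$ is the sum of the potentials at $u$, a term that ignores
$x_u$, and a term that depends only on $(x_u,x_S)$. We use this expression twice.

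First, the last two terms have the same mean under $p$ and $q$, so only the
potentials contribute to $J$. Each of these involves at most $r-1$ neighbors of $u$.
Thus if $J$ is large, $X_u$ depends noticeably on at most $r-1$ neighbors given
$X_S$. Second, take a maximal hyperedge through $u$ and a missing neighbor. Its
potential is orthogonal to every other term in the expression. Thus $\log(p/q)$ is
large in mean square, which forces $J$ to be large.

We never pass to a conditioned model, so no hyperedges merge and an arbitrary $S$
costs nothing extra. We need no game, variance computation or induction on tensors.

Both steps have precedents. The number $J$ is the divergence of Jeffreys
\cite{Jeffreys}. That it is a difference of mean energies for Gibbs measures is
classical. Santhanam and Wainwright \cite{SW} use this to prove sample complexity
lower bounds, and Aminian et al.\ \cite{ABTRW} apply it, as we do, to a joint law and
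a product of marginals. Isolating a maximal interaction by means of lower bounds on
conditional probabilities is an idea found in \cite{HKM} and \cite{KM}, and our
second step is closest to \cite[Proposition 1]{VML}. Finally, when $S=\emptyset$, the
expected payoff of the strategy in \cite{HKM} is a constant multiple of $J$. Our
contribution is to run both steps on the one function $\log(p/q)$, with the
conditioning built into $q$.

\subsection{Our Results}

Write $\Gamma(u)$ for the neighborhood of $u$. We reprove the structural theorem and
the learning theorem of \cite{HKM}, under the same hypotheses
(Definition~\ref{def:nondeg}).

\begin{theorem}\label{thm:informal}
In an $\alpha,\beta$-non-degenerate Markov random field of bounded degree, let $u$
be a node and let $S\not\ni u$ be a set with $\Gamma(u)\not\subseteq S$. If $I$ is a
uniformly random subset of $\Gamma(u)\setminus S$ of size
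$\min(r-1,|\Gamma(u)\setminus S|)$, then $\E_I[I(X_u;X_I\mid X_S)]\ge C$, where
$C>0$ depends on neither $n$ nor $S$.
\end{theorem}

\noindent Theorem~\ref{thm:main} is the quantitative version. Its explicit bound
exceeds that of \cite{HKM} by a factor of at least $r^{2r}/4$
(Remark~\ref{rem:compare}).

\begin{theorem}
The graph of such a model can be recovered with high probability from $O(\log n)$
samples in time $O(n^r\log n)$.
\end{theorem}

\noindent Theorem~\ref{thm:learn} gives the explicit sample bound. It is smaller than
the one in \cite{HKM} (Remark~\ref{rem:compare2}), although, unlike those of
\cite{KM,WSD,VML}, it is still doubly exponential in the interaction strength. The
algorithm and the entropy argument in its analysis are due to \cite{Bresler,HKM}.

\section{Preliminaries}

Logarithms are natural. We write $x_T$ for the restriction of $x$ to $T$, and
$x_{\sim T}$ for its restriction to the complement. Marginals and conditionals of $p$
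are written $p(x_T)$ and $p(x_u\mid x_T)$, and $p_T$ is the marginal law on $T$.

\subsection{The Model and Non-Degeneracy}

Let $(V,H)$ be a hypergraph on $V=[n]$ whose hyperedges have size at most $r$. Node
$i$ takes values in $[k_i]$, where $2\le k_i\le K$, and $X$ has law
\[
p(x)\ \propto\ \exp\Bigl(\sum_{h\in H}\theta^h(x_h)\Bigr).
\]
As in \cite{HKM}, the potentials are given in \emph{canonical form}: summing
$\theta^h$ over any one of its coordinates, with the others fixed, gives zero. The
graph $G$ joins two nodes when they share a hyperedge, and has maximum degree at most
$D$. We may assume that $G$ has an edge and that $2\le r\le D+1$, since no hyperedge
has more than $D+1$ nodes. A hyperedge is \emph{maximal} if no other hyperedge
contains it.

\begin{definition}[\cite{HKM}]\label{def:nondeg}
The model is \emph{$\alpha,\beta$-non-degenerate} if (a) each edge of $G$ lies in a
hyperedge with non-zero potential, (b) $\|\theta^h\|_\infty\ge\alpha$ for each maximal
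$h$, and (c) $\|\theta^h\|_\infty\le\beta$ for all $h$.
\end{definition}

\subsection{Conditional Probabilities}

We use the same parameters as \cite{HKM}:
\[
\gamma:=\max_u\sum_{g\ni u}\|\theta^g\|_\infty
\le\beta\sum_{\ell=0}^{r-1}\binom{D}{\ell},
\qquad
\delta:=\frac{e^{-2\gamma}}{K}.
\]
For a normalizing constant $Z_u(x_{\sim u})$ we have
\begin{equation}\label{eq:local}
p(x_u\mid x_{\sim u})=\frac{1}{Z_u(x_{\sim u})}
\exp\Bigl(\sum_{g\ni u}\theta^g(x_g)\Bigr).
\end{equation}
The exponent lies in $[-\gamma,\gamma]$, so this probability is at least $\delta$.
Averaging over unobserved nodes gives
\begin{equation}\label{eq:delta}
p(x_u\mid x_T)\ge\delta\qquad\text{for every node $u$ and every $T\not\ni u$.}
\end{equation}

\subsection{A Proxy for Conditional Mutual Information}

For disjoint $\{u\}$, $I$ and $S$ with $I\neq\emptyset$, define
\[
\Delta_{u,I|S}:=\sum_{x_u,x_I,x_S}
\bigl|p(x_u,x_I,x_S)-p(x_u\mid x_S)\,p(x_I,x_S)\bigr|,
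\qquad
\nu_{u,I|S}:=\frac{\Delta_{u,I|S}}{k_u\prod_{i\in I}k_i}.
\]
This $\nu$ is exactly the statistic used in \cite{HKM}. Pinsker's inequality
\cite{CT} states that $D_{KL}(P\|Q)\ge\frac12\|P-Q\|_1^2$. The divergence between the
two laws compared in $\Delta_{u,I|S}$ is by definition $I(X_u;X_I\mid X_S)$, and so
\begin{equation}\label{eq:pinsker}
\sqrt{\tfrac12 I(X_u;X_I\mid X_S)}\ \ge\ \tfrac12\Delta_{u,I|S}
\ \ge\ 2^{|I|}\,\nu_{u,I|S}.
\end{equation}

\section{Resampling One Node}\label{sec:resample}

Fix $u$ and $S\subseteq V\setminus\{u\}$ with $\Gamma(u)\not\subseteq S$. Let
$\mathcal I$ be the family of subsets of $\Gamma(u)\setminus S$ of size
$\min(r-1,|\Gamma(u)\setminus S|)$. Define
\[
q(x):=p(x_u\mid x_S)\,p(x_{\sim u}),\qquad
f(x):=\log\frac{p(x)}{q(x)},\qquad
J:=\sum_x\bigl(p(x)-q(x)\bigr)f(x).
\]
Then $q$ is a distribution that agrees with $p$ on $V\setminus\{u\}$, and also on
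$S\cup\{u\}$. For $T=\{u\}\cup I\cup S$, summing out the other nodes gives
$\|p_T-q_T\|_1=\Delta_{u,I|S}$. By \eqref{eq:local},
\begin{equation}\label{eq:f}
f(x)=\sum_{g\ni u}\theta^g(x_g)\;-\;\log Z_u(x_{\sim u})\;-\;\log p(x_u\mid x_S).
\end{equation}

\subsection{An Upper Bound on the Divergence}

\begin{lemma}\label{lem:upper}
$J\le\gamma\max_{I\in\mathcal I}\Delta_{u,I|S}$.
\end{lemma}

\begin{proof}
Each of the last two terms of \eqref{eq:f} has the same mean under $p$ and $q$. Hence
\[
J=\sum_{g\ni u}\ \sum_x\bigl(p(x)-q(x)\bigr)\theta^g(x_g).
\]
For $g\ni u$, the set $g\setminus(S\cup\{u\})$ consists of at most $r-1$ nodes of
$\Gamma(u)\setminus S$, so it lies inside some $I\in\mathcal I$. Then $\theta^g$ is a
function of $(x_u,x_I,x_S)$, and the inner sum is at most
$\|\theta^g\|_\infty\,\Delta_{u,I|S}$. Now sum over $g$.
\end{proof}

\subsection{A Lower Bound on the Divergence}

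\begin{lemma}\label{lem:lower}
If $h$ is a maximal hyperedge containing $u$ and a node $v\notin S\cup\{u\}$, then
$J\ge\delta^r\|\theta^h\|_\infty^2$.
\end{lemma}

\begin{proof}
Fix $x_{\sim h}$ and regard \eqref{eq:f} as a function of $x_h$. Every term other than
$\theta^h$ ignores some coordinate in $h$: the term $\log Z_u$ ignores $x_u$, the term
$\log p(x_u\mid x_S)$ ignores $x_v$, and no hyperedge $g\ne h$ contains all of $h$.
Since $\theta^h$ sums to zero over that coordinate, it is orthogonal to each such
term. By Pythagoras,
\[
\sum_{x_h}f(x)^2\ \ge\ \sum_{x_h}\theta^h(x_h)^2\ \ge\ \|\theta^h\|_\infty^2 .
\]
Applying \eqref{eq:delta} to $u$, and then to the other nodes of $h$ in turn, gives
\[
\min\bigl(p(x),q(x)\bigr)\ \ge\ \delta\,p(x_{\sim u})\ \ge\ \delta^r p(x_{\sim h}).
\]
Finally, $(a-b)\log(a/b)\ge\min(a,b)\log^2(a/b)$ for all $a,b>0$. Indeed, by symmetry
we may take $a\ge b$, and then use $a-b\ge b\log(a/b)$. Therefore
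\[
J\ \ge\ \sum_x\min\bigl(p(x),q(x)\bigr)f(x)^2
\ \ge\ \delta^r\sum_{x_{\sim h}}p(x_{\sim h})\sum_{x_h}f(x)^2
\ \ge\ \delta^r\|\theta^h\|_\infty^2. \qedhere
\]
\end{proof}

\section{Implications for Mutual Information}

The main theorem follows by comparing the two bounds. Set
\[
\eta:=\frac{\alpha^2\delta^r}{\gamma K^r}.
\]

\begin{theorem}\label{thm:main}
Suppose that $\|\theta^h\|_\infty\ge\alpha$ for every maximal hyperedge $h\ni u$. Let
$S\subseteq V\setminus\{u\}$ satisfy $\Gamma(u)\not\subseteq S$, and let $\mathcal I$
be as in Section~\ref{sec:resample}. Then some $I\in\mathcal I$ has
$\nu_{u,I|S}\ge\eta$. Moreover, for $I$ uniform in $\mathcal I$,
\[
\E_I\Bigl[\sqrt{\tfrac12 I(X_u;X_I\mid X_S)}\Bigr]
\ \ge\ \E_I\bigl[\nu_{u,I|S}\bigr]
\ \ge\ C_*:=\frac{\alpha^2\delta^r}{\gamma K^r\binom{D}{r-1}}.
\]
\end{theorem}

\begin{proof}
Pick $v\in\Gamma(u)\setminus S$, and extend a hyperedge containing $u$ and $v$ to a
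maximal one. Lemmas~\ref{lem:lower} and~\ref{lem:upper} give
\[
\alpha^2\delta^r\ \le\ J\ \le\ \gamma\max_{I\in\mathcal I}\Delta_{u,I|S}
\ \le\ \gamma K^r\max_{I\in\mathcal I}\nu_{u,I|S}.
\]
This is the first claim. The second follows from \eqref{eq:pinsker}, since $\nu\ge0$
and $|\mathcal I|\le\binom{D}{r-1}$.
\end{proof}

\noindent By Jensen's inequality, Theorem~\ref{thm:informal} holds with $C=2C_*^2$.

\begin{remark}\label{rem:compare}
Theorem 4.6 of \cite{HKM} asserts the same inequalities with the constant
\[
C'=\frac{4\alpha^2\delta^{r+d-1}}{r^{2r}K^{r+1}\binom{D}{r-1}\gamma e^{2\gamma}}
=\frac{4\delta^{d}}{r^{2r}}\,C_*\ \le\ C_*,
\]
where $d$ bounds the degree of $u$. So Theorem~\ref{thm:main} implies it. Our proof
uses only one maximal hyperedge. It therefore also gives their Theorem 4.3, in which
$S=\emptyset$ and just one maximal hyperedge at $u$ is required to have
$\|\theta^h\|_\infty\ge\alpha$.
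\end{remark}

\section{Applications}

\subsection{Learning the Graph}

Given $m$ independent samples, let $\widehat p$ be their empirical law. Let
$\widehat\Delta$ and $\widehat\nu$ be the statistics computed from $\widehat p$, with
conditional laws on null events chosen arbitrarily. The algorithm \textsc{MrfNbhd} of
\cite{HKM}, with threshold $\tau$ and size limit $L$, does the following at node $u$.

\begin{center}\rule{14cm}{0.4pt}\end{center}
\begin{enumerate}\itemsep 0pt
\item Start from $S=\emptyset$.
\item As long as $|S|\le L$ and some $I\subseteq V\setminus(S\cup\{u\})$ with
$1\le|I|\le r-1$ has $\widehat\nu_{u,I|S}>\tau$, add such an $I$ to $S$.
\item Go through the nodes $i\in S$, deleting $i$ if
$\widehat\nu_{u,\{i\}|S\setminus\{i\}}<\tau$. Output $S$.
\end{enumerate}
\begin{center}\rule{14cm}{0.4pt}\end{center}

To control the sampling error, we show that $\nu$ is Lipschitz in $\ell_1$. This avoids
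dividing by small probabilities.

\begin{lemma}\label{lem:lip}
For $T=\{u\}\cup I\cup S$ we have
$|\nu_{u,I|S}-\widehat\nu_{u,I|S}|\le\|p_T-\widehat p_T\|_1$.
\end{lemma}

\begin{proof}
Write $\epsilon=\|p_T-\widehat p_T\|_1$ and $(a,b,c)=(x_u,x_I,x_S)$. Then
\[
p(a|c)p(b,c)-\widehat p(a|c)\widehat p(b,c)
=p(a|c)\bigl(p(b,c)-\widehat p(b,c)\bigr)
+\bigl(p(a|c)-\widehat p(a|c)\bigr)\widehat p(b,c).
\]
Taking marginals does not increase $\ell_1$ distance. So the first term on the right
has $\ell_1$ norm at most $\epsilon$, and the second has norm
\[
\sum_{a,c}\bigl|p(a|c)\widehat p(c)-\widehat p(a,c)\bigr|
\le\sum_c\bigl|\widehat p(c)-p(c)\bigr|
+\sum_{a,c}\bigl|p(a,c)-\widehat p(a,c)\bigr|\le2\epsilon .
\]
The triangle inequality gives
$|\Delta_{u,I|S}-\widehat\Delta_{u,I|S}|\le\epsilon+3\epsilon$. Now divide by
$k_u\prod_{i\in I}k_i\ge4$.
\end{proof}

\begin{theorem}\label{thm:learn}
Consider an $\alpha,\beta$-non-degenerate model. Let $0<\omega<1$, $0<\tau\le\eta/2$ and
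$L\ge(\log K)/(2\tau^2)$, and suppose that
\[
m\ \ge\ \frac{8}{\tau^2}\Bigl(K^{L+r}+(L+r)\log n+\log(1/\omega)\Bigr).
\]
Then with probability at least $1-\omega$, \textsc{MrfNbhd} outputs $\Gamma(u)$ at every
node $u$, in total time $O(mLn^r)$.
\end{theorem}

\begin{proof}
\emph{Accuracy.} We use the standard union bound for $\ell_1$ deviations. If
$\|p_T-\widehat p_T\|_1\ge\tau/2$, then some set $A$ of configurations on $T$ has
$\widehat p_T(A)-p_T(A)\ge\tau/4$. For fixed $A$, Hoeffding's inequality
\cite{Hoeffding} bounds the probability of this by $\exp(-2m(\tau/4)^2)$. There are at
most $n^{L+r}2^{K^{L+r}}$ pairs $(T,A)$ with $1\le|T|\le L+r$. So by
Lemma~\ref{lem:lip}, with probability at least $1-\omega$,
\[
|\nu_{u,I|S}-\widehat\nu_{u,I|S}|<\tau/2
\qquad\text{for all $u$, $I$, $S$ with $|I|\le r-1$ and $|S|\le L$.}
\]
Assume this from now on.

\emph{Step 2.} Each set $I$ that is added has $\nu_{u,I|S}>\tau/2$. By the chain rule
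and \eqref{eq:pinsker}, adding it increases $I(X_u;X_S)$ by
$I(X_u;X_I\mid X_S)\ge4^{|I|}\tau^2/2\ge2\tau^2|I|$. Thus at all times
\[
2\tau^2|S|\ \le\ I(X_u;X_S)\ \le\ \log K,
\]
and so $|S|\le L$. The loop therefore stops only when no $I$ passes the test. At that
point $\Gamma(u)\subseteq S$, for otherwise Theorem~\ref{thm:main} supplies a set with
$\nu_{u,I|S}\ge2\tau$, which would pass.

\emph{Step 3.} Suppose that $\Gamma(u)\subseteq S$ when $i$ is examined. If
$i\notin\Gamma(u)$, then $\nu_{u,\{i\}|S\setminus\{i\}}=0$, because \eqref{eq:local}
depends only on $x_u$ and $x_{\Gamma(u)}$. So $i$ is deleted. If $i\in\Gamma(u)$, apply
Theorem~\ref{thm:main} to $S\setminus\{i\}$. The only member of $\mathcal I$ is
$\{i\}$, so $\nu_{u,\{i\}|S\setminus\{i\}}\ge2\tau$ and $i$ is kept. Hence the output is
$\Gamma(u)$.

\emph{Running time.} Store each sample's value of $X_S$ as an integer in base $K$.
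Computing $\widehat\nu_{u,I|S}$ takes one pass through the samples to fill a table with
at most $K^{L+r}\le m$ entries, and so costs $O(m|I|)$ arithmetic operations. Since
$\sum_{j<r}j\binom nj\le e\,n^{r-1}$, a round of Step 2 costs $O(mn^{r-1})$. At each of
the $n$ nodes there are at most $L+1$ rounds, followed by at most $L$ tests in Step 3.
\end{proof}

\begin{remark}\label{rem:compare2}
Theorem 5.7 of \cite{HKM} takes $\tau=C'/2$ and $L=(8/\tau^2)\log K$, which satisfy our
hypotheses, and it assumes
\[
m\ge\frac{60K^{2L}}{\tau^2\delta^{2L}}
\Bigl(\log(1/\omega)+\log(L+r)+(L+r)\log(nK)+\log2\Bigr).
\]
As $\alpha\le\gamma$, we have $\tau\le\eta\le\gamma e^{-2\gamma}K^{-r}\le2^{-r}$. Hence
$L\ge r$ and $K^{L+r}\le K^{2L}$. Their condition on $m$ therefore implies ours, and
their theorem follows from Theorem~\ref{thm:learn}.
\end{remark}

\subsection{Bounded Queries}

The same proof covers the bounded query model of \cite{HKM}, in which each sample
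reveals only a small set of nodes of our choice. Give each set $T$ its own $m$
independent observations of $X_T$, requested when the algorithm first needs them, and
form $\widehat p_T$ from these. Lemma~\ref{lem:lip} and the union bound treat one $T$ at
a time, so they are unaffected. Thus, with the parameters of Theorem~\ref{thm:learn},
$O(mLn^r)$ queries of size at most $L+r$ recover $G$ with probability at least
$1-\omega$.

\end{document}
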